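# Column generation with a fixed number of columns: convergence analysis for strongly monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** The generic column generation algorithm of Larsson, Migdalas and Patriksson converges when all columns are kept. Their analysis permits column dropping only when the restricted problems minimize a common merit function, which variational inequalities generally lack. We remove this requirement for strongly monotone, Lipschitz continuous variational inequalities over compact convex sets in $\mathbb{R}^n$, provided that the restricted problems are solved exactly and that each new column attains a fraction $\theta$ of the primal gap. With $\kappa$ denoting the condition number, it suffices to keep $O(n^3\log(2n\kappa/\theta))$ columns. This number depends neither on the accuracy sought nor on the number of extreme points. The dropping rule is randomized and converges almost surely. For a fixed problem, its expected iteration count is polylogarithmic in the inverse accuracy, and it terminates almost surely if the columns are vertices of a polytope. An example in $\mathbb{R}^3$ shows that the logarithmic dependence on $1/\theta$ cannot be improved.

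**Keywords** Variational inequality problems · Column generation · Column dropping · Simplicial decomposition

**Mathematics Subject Classification** Primary 90C33 · Secondary 65K15 · 49J40

## 1 Introduction

We first fix the problem class, then review what is known about dropping columns, and finally summarize the results.

### 1.1 Statement of the problem

Throughout, $X\subset\mathbb{R}^n$ is non-empty, compact and convex, $F:X\to\mathbb{R}^n$ is continuous, and
$$\varphi(x,y):=F(x)^{\mathrm T}(y-x).$$
We say that $x$ *dominates* $y$ if $\varphi(x,y)\ge0$. For a non-empty, compact and convex set $\widehat X\subseteq X$, the variational inequality problem is to
$$\text{find an } x\in\widehat X \text{ that dominates every } y\in\widehat X. \qquad [VIP(\widehat X)]$$
It always has a solution (Hartman and Stampacchia 1966). We wish to solve $VIP(X)$, and call the other problems its *restrictions*. The solution set of $VIP(X)$ is $X^*$, and $d_{X^*}$ is the Euclidean distance to it. The *primal gap*
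$$g(x):=\max_{y\in X}\,-\varphi(x,y)$$
is continuous and non-negative, and vanishes exactly on $X^*$.

**Assumption 1** (*conditioning*). There are a seminorm $|\cdot|$ on $\mathbb{R}^n$ and a number $\kappa\ge1$ such that, for all $x,x',z,z'\in X$,
$$(F(x)-F(x'))^{\mathrm T}(x-x')\ge|x-x'|^2,\qquad (F(x)-F(x'))^{\mathrm T}(z-z')\le\kappa\,|x-x'|\,|z-z'|.$$

We let $\Delta$ be the diameter of $X$ in this seminorm. The first inequality can also be written
$$\varphi(x,x')+\varphi(x',x)\le-|x-x'|^2. \tag{1}$$

*Example 1* (strongly monotone mappings). If $F$ is strongly monotone with modulus $\mu$ and Lipschitz continuous with constant $L\geq\mu$, take $|x|=\sqrt\mu\,\|x\|$ and $\kappa=L/\mu$. This includes the optimality conditions of strongly convex–concave saddle-point problems with Lipschitz continuous gradients.

*Example 2* (composite mappings). If $F(x)=A^{\mathrm T}G(Ax)+b$, with $G$ as in Example 1, take $|x|=\sqrt\mu\,\|Ax\|$. Traffic equilibrium problems with asymmetric, strongly monotone link costs have this form. Here $X^*$ need not be a singleton.

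### 1.2 Background and motivation

The scheme of Larsson et al. (2015) finds a solution $x^k$ to a restriction with admissible set $X^k$, generates a column $y^{k+1}$ at $x^k$, and forms a new set $X^{k+1}\ni y^{k+1}$. Their Theorem 1 gives $d_{X^*}(x^k)\to0$ for a very general problem class, provided that the sets $X^k$ increase. The restricted problems may thus grow without bound.

Their Theorem 3 needs only $X^{k+1}\supseteq\operatorname{conv}\{x^k,y^{k+1}\}$, but it assumes that every restriction is solved by minimizing one and the same merit function. In their Remark 6 they point out that the primal gap does not qualify, since it depends on the set, and that column dropping may then call for further requirements on the column generation problem.

The same division is found in the earlier literature. In convex optimization, the objective value lets simplicial decomposition discard inactive columns (von Hohenbalken 1977) and work with a fixed number of them (Hearn et al. 1985, 1987; see also García et al. 2003). For variational inequalities, Lawphongpanich and Hearn (1984) drop columns when the gap has decreased sufficiently. As Larsson et al. observe, this is allowed only finitely often. Luna et al. (2014) treat more general mappings and subproblems, and the double oracle method analyzed by Adam et al. (2021) keeps all its columns. We know of no earlier dropping rule for the scheme, applied to the problems of Example 1, whose number of columns is bounded independently of the accuracy and of the number of extreme points.

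A small memory can also be obtained by giving up the restricted problems. Hough (2026) proves that the Frank–Wolfe method, with exact linear minimization and vanishing, non-summable steps, converges for monotone $C^1$ mappings. Harks (2026) gives rates on polytopes under further regularity conditions. These results concern prescribed step lengths, and do not apply to iterates that solve restrictions.

### 1.3 Preview

Our main result, Theorem 1, gives the conclusion of Theorems 1 and 3 of Larsson et al. (2015), almost surely, with a fixed number of columns and without a merit function. It also bounds the number of iterations. It applies under Assumption 1, with exactly solved restrictions and with columns that attain a fixed fraction of the gap. It does not cover their whole problem class, and Sect. 5 shows that no bound in terms of the dimension alone can do so.

Two ingredients have their origins elsewhere. The determinant-doubling exchange in Table 1 is the barycentric spanner construction of Awerbuch and Kleinberg (2008). The bounded time-stamp systems of Israeli and Li (1993) are used twice: Lemma 3 is a randomized counterpart of their result that ordering $m$ items requires exponentially many labels, and Theorem 2 realizes their nested three-cycles geometrically.

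Section 2 states the requirement on the columns and some estimates. Section 3 contains the algorithm and its analysis, and Sect. 4 a simpler version with random dropping. The lower bounds are given in Sect. 5.

## 2 Requirements on the column generation problem

The columns are exact or approximate solutions to the linear subproblem of simplicial decomposition.

**Assumption 2** (*quality of the columns*). For some $\theta\in(0,1]$, the column generated at a point $x\in X$ belongs to
$$Y(x):=\{\,y\in X\mid-\varphi(x,y)\ge\theta g(x)\,\}.$$

The mapping $Y$ is closed and has non-empty values, and $x\in Y(x)$ holds exactly on $X^*$. If $x\notin X^*$ solves $VIP(\widehat X)$, then $Y(x)$ is disjoint from $\widehat X$. Hence $Y$ satisfies Assumptions 3–6 of Larsson et al. (2015).

For $p\in X$, define the affine function $e_p(x):=-\varphi(p,x)$. Then
$$\varphi(x,x')=e_p(x)-e_p(x')+(F(x)-F(p))^{\mathrm T}(x'-x). \tag{2}$$

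**Lemma 1** (estimates for dominating points). *Suppose that Assumption 1 holds, and let $x,x'\in X$ both dominate $p\in X$. Then:*

(a) $|x-p|^2\le e_p(x)$.

(b) $\varphi(x,x')\le2\kappa\max\{e_p(x),e_p(x')\}$.

(c) *If $x$ dominates $x'$, then $e_p(x')\le4\kappa^2e_p(x)$.*

(d) *For every $y\in X$, the numbers $\varphi(x,y)$ and $e_p(x)-e_p(y)$ differ by at most $\kappa\Delta\sqrt{e_p(x)}$. In particular, $g(x)\le g(p)+\kappa\Delta\sqrt{g(p)}$.*

*Proof* Part (a) follows from (1). In (2), write $x'-x=(x'-p)+(p-x)$. Assumption 1 and (a) give
$$\varphi(x,x')\le e_p(x)-e_p(x')+\kappa\sqrt{e_p(x)e_p(x')},$$
which implies (b). If the left-hand side is non-negative and $e_p(x')>e_p(x)$, then $e_p(x')\le(1+\kappa)\sqrt{e_p(x)e_p(x')}$, which implies (c). Part (d) follows from (2) with $y$ in place of $x'$, from (a), and from $0\le e_p(x)\le g(p)$. □

## 3 An algorithm with a fixed number of columns

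### 3.1 The algorithm

Define the constants
$$\beta:=\frac{\theta}{32\kappa^3n(n+1)},\qquad \eta:=\frac{\beta^2}{216\kappa^3},\qquad h:=\Big\lceil8+8(n+1)\ln\frac5\eta\Big\rceil,$$
and
$$m:=(n+1)\big(n(h+n+4)+2\big)=O\big(n^3\log(2n\kappa/\theta)\big). \tag{3}$$
Let $\pi_j:=19\cdot20^{-j}$ for $j\ge1$; these numbers sum to one. For $x\in X$, define a linear functional on $\mathbb{R}^{n+1}$ by
$$L_x(y,t):=F(x)^{\mathrm T}(y-tx),$$
so that $L_x(y,1)=\varphi(x,y)$. Let $\Gamma>0$ bound the absolute values of the coefficients of all these functionals.

The *residual* of an iterate $x^k$ is $r_k:=-\varphi(x^k,y^{k+1})$, so that $\theta g(x^k)\le r_k\le g(x^k)$. If $r_k>0$, then $F(x^k)\ne0$. Since $x^k$ solves a restriction, the columns that have positive weight in $x^k$ lie in the hyperplane $\varphi(x^k,\cdot)=0$. By Carathéodory's theorem, $x^k$ is therefore a convex combination of at most $n$ stored columns:
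$$x^k=\sum_{i\in S_k}\lambda_i^ky^i,\qquad \#S_k\le n. \tag{4}$$
We call $S_k$ the *support* of $x^k$.

The dropping rule maintains a list of $4(n+1)$ *records*, in the order
$$A_1,B_1,C_1,D_1,\ A_2,B_2,C_2,D_2,\ \dots,\ A_{n+1},B_{n+1},C_{n+1},D_{n+1}.$$
Four records with the same subscript form a *level*. Each level has its own data, described in Table 1. An *update* of a record is an initiation or a revision.

**Table 1** The records of one level, as handled in iteration $k$

| Record | Initiation | Test | Revision, if the test fails |
|---|---|---|---|
| $A$ | Store $p:=x^k$ and $r:=r_k$. | $r_k>r/2$ | Same as the initiation. |
| $B$ | Store $z:=x^k$ and $s:=e_p(x^k)$. | $e_p(x^k)\le2s$ | Same as the initiation. |
| $C$ | Store $x^k$ as the centre $c$ and in each of $h$ slots. | $e_c(x^k)\le\beta s$ | Let $c:=x^k$. Draw $J$ with $\Pr(J=j)=\pi_j$. If $J\le h$, overwrite slot $J$ with $x^k$. |
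| $D$ | Let $v_1,\dots,v_{n+1}$ be $\beta s/\Gamma$ times the standard basis of $\mathbb{R}^{n+1}$. | For each $i\in S_k$, the coordinates of $\lambda_i^k(y^i,1)$ in this basis lie in $[-2,2]$. | Choose one offending vector and one of its offending coordinates, $t$. Replace $v_t$ by that vector, and store $x^k$ as the *source* of $v_t$ in place of any earlier source. |

After the update in iteration $k$, the following column indices are *protected*:

- the index $k+1$ and the indices in $S_k$;
- the indices in $S_j$, for each iterate $x^j$ stored in a record;
- the index $j+1$, for each iterate $x^j$ stored in an $A$ record.

**Table 2** Column generation algorithm with protected columns

0 (*initiation*): Choose $y^0\in X$. Let $I_0=\{0\}$ and $k=0$, and let all records be empty.

1 (*solution of restriction*): Let $x^k$ be any solution to $VIP(X^k)$, where $X^k=\operatorname{conv}\{y^i\mid i\in I_k\}$.

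2 (*column generation*): Obtain any $y^{k+1}\in Y(x^k)$. If $r_k=0$, stop. Otherwise, choose a representation (4).

3 (*record update*): Find the first record in the list that is empty or fails its test. Initiate or revise it, respectively, and empty all later records.

4 (*column dropping*): Choose any $I_{k+1}\subseteq I_k\cup\{k+1\}$ that contains the protected indices. Increase $k$ by one and go to Step 1.

Each draw of $J$ is independent of the past. All other choices may depend on the past in any way.

A level stores at most $h+n+4$ iterates and one further column, so at most $m$ indices are protected. Step 4 ensures that $X^{k+1}\supseteq\operatorname{conv}\{x^k,y^{k+1}\}$, and it has the following consequence.

> **(P)** If $x^j$ is stored in a record at the start of iteration $k$, then $x^k$ dominates $x^j$ and every $y^i$ with $i\in S_j$. For an $A$ record, it also dominates $y^{j+1}$.

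In particular, the point $z$ of a level dominates both $p$ and the column generated at $p$. Lemma 1(d) then gives $r\le s+\kappa\Delta\sqrt s$. With $\bar g:=\max_Xg$, we obtain
$$0<\frac{r^2}{(\sqrt{\bar g}+\kappa\Delta)^2}\le s\le\bar g. \tag{5}$$
The vectors $v_t$ therefore form a basis initially. Each revision multiplies the absolute value of their determinant by more than two, so they remain a basis.

### 3.2 Convergence

The first lemma explains why a fixed number of levels is enough. Every level whose tests are passed forces a separate column into the support of the current iterate.

**Lemma 2** (the list is never exhausted). *Under Assumptions 1 and 2, Step 3 always finds a record that is empty or fails its test.*

*Proof* Suppose that $k$ is the first iteration in which all records are non-empty and pass their tests. Fix a level, with data $p,r,z,s,c,v_1,\dots,v_{n+1}$. Let $a$ and $d$ be the iterations in which its $A$ and $D$ records were last updated. Then $p=x^a$ and $a<d<k$. In every iteration $j$ with $d<j\le k$, the four records had their present contents and passed their tests. We claim that
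$$S_k\text{ contains an index } i \text{ with } a<i\le d+1. \tag{6}$$

We first bound from below the weight of the columns with indices above $a$. A dropped index never returns, so every $i\in S_k$ with $i\le a$ belongs to $I_a$, and hence $e_p(y^i)\le0$. For the other indices, $e_p(y^i)\le g(p)\le r/\theta$. By (P), both $x^k$ and $z$ dominate $p$, and $x^k$ dominates $z$. Lemma 1(c) gives $e_p(x^k)\ge s/(4\kappa^2)$. Since $e_p$ is affine,
$$\sum_{i\in S_k,\ i>a}\lambda_i^k\ \ge\ \frac{\theta s}{4\kappa^2r}. \tag{7}$$

We next bound from above the weight of the columns with indices above $d+1$. Let $i\in S_k$ with $i>d+1$, and put $j=i-1$. Then $y^i$ was generated at $x^j$, and $d<j<k$. We show that
$$-2\kappa\beta s\le L_{x^j}(v_t)\le2\kappa\beta s,\qquad t=1,\dots,n+1. \tag{8}$$
For an initial basis vector, this follows from the choice of $\Gamma$. Any other basis vector has the form $v_t=\lambda^b_l(y^l,1)$, where $x^b$ is its source and $l\in S_b$. By (P), all terms in the sum
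$$\varphi(x^j,x^b)=\sum_{l'\in S_b}\lambda^b_{l'}\,\varphi(x^j,y^{l'})$$
are non-negative, and one of them is $L_{x^j}(v_t)$. Both $x^j$ and $x^b$ dominate the present centre $c$ and passed the test of the $C$ record against it. Lemma 1(b), with $c$ in place of $p$, bounds the sum by $2\kappa\beta s$. This proves (8).

Since $x^k$ passes the test of the $D$ record, (8) yields
$$\lambda_i^kr_j=-L_{x^j}\big(\lambda_i^k(y^i,1)\big)\le4(n+1)\kappa\beta s.$$
Moreover, $r_j>r/2$ by the test of the $A$ record. There are at most $n$ such indices $i$, so
$$\sum_{i\in S_k,\ i>d+1}\lambda_i^k\ <\ \frac{8n(n+1)\kappa\beta s}{r}=\frac{\theta s}{4\kappa^2r}.$$
Comparison with (7) proves (6).

The $A$ record of the next level was last updated in iteration $d+1$ or later. The index intervals in (6) are therefore disjoint for the $n+1$ levels. This contradicts $\#S_k\le n$. □

It remains to limit the number of revisions. For the records $A$, $B$ and $D$, each revision changes a quantity by a factor of at least two, always in the same direction. For the $C$ record we construct a potential on the contents of its slots. A relation $\succ$ is *asymmetric* if $a\succ b$ and $b\succ a$ never both hold. It may have longer cycles.

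**Lemma 3** (a potential for an asymmetric relation). *Let $\succ$ be an asymmetric relation on a set $V$ with at most $N$ elements, and let $h\ge8(1+\ln N)$. There is a function $\Phi:V^h\to[0,20^h]$ with the following property. If $b=(b_1,\dots,b_h)\in V^h$ and $a\succ b_j$ for all $j$, then*
$$\sum_{j=1}^h\pi_j\big[\Phi(b^{j\leftarrow a})-\Phi(b)\big]\le-1, \tag{9}$$
*where $b^{j\leftarrow a}$ is $b$ with its $j$th entry replaced by $a$.*

*Proof* Call $P:V\to[0,1]$ a *weighting* if its values sum to at most one. For $v\in V$, let $\chi_t(P,v)$ be the sum of $P(a_1)\cdots P(a_t)$ over all chains $a_t\succ\dots\succ a_1\succ v$, with $\chi_0=1$. By asymmetry, the sum of $P(a)P(a')$ over all pairs with $a'\succ a$ is at most $1/2$. Splitting a chain into consecutive pairs gives $\chi_t\le2^{-\lfloor t/2\rfloor}$. Hence
$$w(P,v):=\sum_{t\ge0}(4/3)^t\chi_t(P,v)$$
satisfies
$$1\le w(P,v)\le21,\qquad w(P,v)=1+\frac43\sum_{a\succ v}P(a)\,w(P,a). \tag{10}$$

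Given $b\in V^h$, let $P_h\equiv1/N$. For $j=h,\dots,1$, define
$$P_{j-1}(a):=\frac43\,P_j(a)\,\frac{w(P_j,a)}{w(P_j,b_j)}\quad\text{if } a\succ b_j,$$
and $P_{j-1}(a):=0$ otherwise. By (10), these are weightings. The weighting $P_j$ depends only on $b_{j+1},\dots,b_h$. Put
$$\Phi(b):=\sum_{j=1}^h\frac{\ln w(P_j,b_j)}{\pi_j}.$$
Then $0\le\Phi\le(\ln21)\,20^{h+1}/19^2\le20^h$.

Suppose that $a\succ b_j$ for all $j$, and let $\delta_j:=\ln w(P_j,a)-\ln w(P_j,b_j)$. From $P_0(a)\le1$ we get
$$\sum_{j=1}^h\delta_j\le\ln N-h\ln(4/3).$$
Replacing $b_j$ by $a$ leaves the terms of $\Phi$ with indices above $j$ unchanged. It changes term $j$ by $\delta_j/\pi_j$, and increases each term $i<j$ by at most $(\ln21)/\pi_i$. Since $\sum_{i<j}\pi_j/\pi_i\le1/19$, the left-hand side of (9) is at most
$$\ln N-h\Big(\ln\frac43-\frac{\ln21}{19}\Big)\le\ln N-\frac h8\le-1.\qquad\square$$

A *life* of a record lasts from an initiation until the record is next emptied.

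**Lemma 4** (revisions of the centre). *Under Assumptions 1 and 2, the expected number of revisions in a life of a $C$ record, conditional on the history up to its initiation, is at most $20^h$.*

*Proof* During the life, $p$ and $s$ are fixed. Let $\rho:=\sqrt{2s}$. By (P), Lemma 1(a) and the test of the $B$ record, every centre belongs to
$$R:=\{\,x\in X\mid |x-p|^2\le e_p(x)\le\rho^2\,\}.$$
By the usual volume argument, a seminorm ball of radius $\rho$ in $\mathbb{R}^n$ is covered by at most $(1+4/\eta)^n$ balls of radius $\eta\rho/2$. We can thus partition $R$ into at most $N:=(5/\eta)^{n+1}$ cells, each of diameter at most $\eta\rho$, on each of which $e_p$ varies by at most $\eta\rho^2$.

Moving $x$ and $x'$ within their cells changes the first two terms in (2) by at most $2\eta\rho^2$ in total, and the last term by at most $4\kappa\eta\rho^2$. It therefore changes $\varphi(x,x')$ by at most
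$$\xi:=6\kappa\eta\rho^2=\Big(\frac{\beta\rho}{6\kappa}\Big)^2.$$

For cells $U$ and $U'$, write $U\succ U'$ if there are $c\in R$, $x\in U$ and $x'\in U'$ with
$$\varphi(c,x)<-\beta s,\qquad\varphi(c,x')\ge0,\qquad\varphi(x,x')\ge0. \tag{11}$$
This relation is asymmetric. Indeed, if also $U'\succ U$, then some point of $U'$ dominates some point of $U$, so that $\varphi(x',x)\ge-\xi$. By (1), $\varphi(x,x')+|x-x'|^2\le\xi$, where both terms are non-negative. Consequently,
$$\beta s<\varphi(c,x')-\varphi(c,x)=\varphi(x,x')+(F(c)-F(x))^{\mathrm T}(x'-x)\le\xi+2\kappa\rho\sqrt\xi\le3\kappa\rho\sqrt\xi=\beta s,$$
a contradiction.

Now consider a revision in iteration $k$. Let $c$ be the outgoing centre and $x'$ the content of any slot. The test fails, so $\varphi(c,x^k)<-\beta s$. By (P), $x^k$ dominates $x'$. The point $c$ also dominates $x'$, because either $x'=c$ or $x'$ was already in its slot when $c$ was computed. Thus (11) holds with $x=x^k$ for every slot.

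Apply Lemma 3 to the cells of the slot contents. At each revision, $\Phi$ decreases by at least one in conditional expectation. Since $\Phi$ takes its values in $[0,20^h]$, summing over the revisions proves the claim. □

**Theorem 1** (convergence with a fixed number of columns). *Suppose that Assumptions 1 and 2 hold. The algorithm in Table 2 is well defined and never protects more than $m$ columns, with $m$ given by (3). Whichever unprotected columns are dropped, the following statements hold.*

(a) *If the algorithm stops, its last iterate belongs to $X^*$. Almost surely, it either stops or*
$$d_{X^*}(x^k)\to0.$$

(b) *Let $K(\varepsilon)$ be the first index from which on all iterates satisfy $g(x^k)\le\varepsilon$. There is a constant $C$, depending on the problem and on the parameters of the algorithm, such that*
$$\mathbb{E}\,K(\varepsilon)\le C\big(\ln(1/\varepsilon)\big)^{3(n+1)},\qquad0<\varepsilon\le1/2.$$

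(c) *If the columns belong to a finite set, for example the vertex set of a polytope $X$, then the expected number of iterations before the algorithm stops is finite.*

*Proof* The first assertion follows from Lemma 2 and the count in Sect. 3.1. If $r_k=0$, then $g(x^k)=0$ by Assumption 2, so $x^k\in X^*$.

Fix $\delta\in(0,1/2]$, and let $T$ be the first $k$ with $r_k\le\delta$. We bound the number of updates that a record receives in one life, counting only iterations $k<T$.

- In an $A$ record, $r$ lies in $(\delta,\bar g]$ and is at least halved by each revision.
- In a $B$ record, $s$ is more than doubled by each revision. By (5), it lies between a constant multiple of $\delta^2$ and $\bar g$.
- In a $C$ record, the conditional expected number of updates is at most $1+20^h$, by Lemma 4.
- In a $D$ record, the absolute value of the determinant starts at $(\beta s/\Gamma)^{n+1}$ and is more than doubled by each revision. It is bounded above, since the basis vectors have uniformly bounded norms.

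The bound is therefore $O(\ln(1/\delta))$ for three records of each level, and a constant for the fourth.

Number the records $t=1,\dots,4(n+1)$. Let $U_t$ be the bound just obtained for record $t$, and let $n_t$ be the total number of its updates before iteration $T$. The first record has only one life. For $t>1$, record $t-1$ is updated before the first initiation of record $t$ and between any two of its initiations. Record $t$ thus has at most $n_{t-1}$ lives. Conditioning on the history at the start of each life gives
$$\mathbb{E}\,n_1\le U_1,\qquad\mathbb{E}\,n_t\le U_t\,\mathbb{E}\,n_{t-1}.$$
Each iteration updates exactly one record, so
$$\mathbb{E}\,T=\sum_t\mathbb{E}\,n_t=O\big((\ln(1/\delta))^{3(n+1)}\big). \tag{12}$$

If the algorithm continues after iteration $T$, the residual stored in $A_1$ is at most $2\delta$ from then on. Every later iterate therefore dominates a point $p$ with $g(p)\le2\delta/\theta$. By Lemma 1(d),
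$$g(x^k)\le2\delta/\theta+\kappa\Delta\sqrt{2\delta/\theta},\qquad k>T.$$
Taking $\delta$ to be a small constant multiple of $\varepsilon^2$ gives $K(\varepsilon)\le T+1$, which proves (b).

It follows that, almost surely, the algorithm stops or $g(x^k)\to0$. The continuity of $g$ and the compactness of $X$ then give (a).

In case (c), only finitely many restrictions can occur. If $x$ and $p$ solve the same restriction, each dominates the other, so $e_p(x)=0$ by Lemma 1(a). Lemma 1(d) gives $\varphi(x,\cdot)=\varphi(p,\cdot)$ on $X$, and hence $g(x)=g(p)$. Thus $g(x^k)$ has finitely many possible values. For $\varepsilon$ below all the positive ones, the algorithm stops in iteration $K(\varepsilon)$, and (c) follows from (b). □

### 3.3 Remarks

*Remark 1* (advanced start). The proof of (12) applies, with the same constant, if the records are introduced in some later iteration, starting empty. The columns stored at that time may be arbitrary.

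*Remark 2* (a deterministic rule). By (9), some slot can always be overwritten so that $\Phi$ decreases by at least one. If such a slot is chosen instead of a random one, then Lemma 4, the bound (12) and Theorem 1 hold with certainty. This variant has to evaluate $\Phi$, which is expensive. The randomized rule uses neither $\Phi$ nor the cells.

*Remark 3* (the constant). The constant $C$ given by the proof contains the factor $20^{h(n+1)}$. Part (b) describes the dependence on the accuracy, and is not a practical estimate of the running time.

## 4 A version with random dropping

For convergence alone, the records need not be maintained. Call an iterate with the smallest residual so far the *incumbent*, with ties resolved in favour of the earliest. Fix a budget $M\ge m+n$, and replace Steps 3 and 4 with the following.

> Add the new column. If more than $M$ columns are now stored, drop one. Choose it uniformly at random among the columns that are neither the new one, nor in the support of $x^k$, nor in the support of the incumbent. Then start the next iteration.

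This rule uses $\kappa$ and $\theta$ only through the budget.

**Corollary 1** (convergence under random dropping). *Suppose that Assumptions 1 and 2 hold and that $M\ge m+n$. Almost surely, this version either stops at a solution or satisfies $d_{X^*}(x^k)\to0$. If the columns belong to a finite set, it stops almost surely.*

*Proof* Fix $\delta\in(0,1/2]$ and any iteration. For the purpose of the analysis, start the deterministic records of Remark 2 in that iteration. By Remarks 1 and 2, there is a number $T_\delta$, independent of the history, such that a residual of at most $\delta$ occurs within $T_\delta$ iterations unless a protected column is dropped first.

Whenever a column is to be dropped, $M+1$ columns are present. At most $m+n$ of them are protected or in the support of the incumbent. An unprotected column is therefore chosen with conditional probability at least $1/(M+1)$.

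Each block of $T_\delta$ iterations thus produces a residual of at most $\delta$ with conditional probability at least $(M+1)^{-T_\delta}$. Hence, almost surely, the algorithm stops or the residual of the incumbent tends to zero. Every iterate dominates the preceding incumbent, so in the latter case Lemma 1(d) gives $g(x^k)\to0$. Both conclusions now follow as in the proof of Theorem 1. □

## 5 On the necessity of the requirements

### 5.1 The quality of the columns

The following lower bound applies to a class of methods that is wider than Table 2. A *method with $M$ columns* stores a set $Z_k$ of at most $M$ points, with $Z_0=\{x^0\}$. It selects any $x^k\in\operatorname{conv}Z_k$, receives a column $y^{k+1}\in Y(x^k)$, and selects $Z_{k+1}\subseteq\operatorname{conv}(Z_k\cup\{y^{k+1}\})$. Aggregation of columns and randomization are allowed, and $x^k$ need not solve a restriction.

Identify $\mathbb{R}^3$ with $\mathbb{C}\times\mathbb{R}$, let $X$ be the Euclidean unit ball, and put
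$$F(u,t):=(\mathrm iu,1)+\gamma\,(u,t),\qquad\gamma:=1/50. \tag{13}$$
This affine mapping is strongly monotone and satisfies Assumption 1 with $\kappa=51$. The unique solution is $x^*=(0,-1)$, and $g\le3$ on $X$.

**Theorem 2** (a lower bound on the number of columns). *Consider problem (13), and let $\theta\le2500^{-(M+1)}/15$. There is a starting point such that, for every method with $M$ columns, the columns $y^{k+1}\in Y(x^k)$ can be chosen so that $\|x^k-x^*\|>0.9$ for all $k$. The choice of each column depends only on the past.*

*Proof* Put $H:=M+1$, $q:=\gamma^2=1/2500$ and $\zeta:=e^{-2\pi\mathrm i/3}$. We first construct a finite set of columns, and then give a rule for choosing among them.

Let $\omega(u,u'):=\operatorname{Im}(\bar uu')$. For $x=(u,t)$, let $\tau(x):=t+\gamma\|x\|^2/2$. Direct calculation gives
$$\varphi(x,x')=\omega(u,u')+\tau(x')-\tau(x)-\frac\gamma2\|x-x'\|^2. \tag{14}$$
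For a word $a\in(\mathbb{Z}/3\mathbb{Z})^H$, define $x_a=(u_a,t_a)$ by
$$u_a=\sum_{l=1}^H\gamma^l\zeta^{a_l},\qquad\tau(x_a)=-\sum_{j<l}\gamma^{j+l}\omega(\zeta^{a_j},\zeta^{a_l}),\qquad t_a\in[-1,1].$$
The function $t\mapsto t+\gamma t^2/2$ has derivative at least $1-\gamma$ on $[-1,1]$. Since $\|u_a\|\le1/49$ and the prescribed value of $\tau$ has modulus at most $1/(2\cdot49^2)$, the number $t_a$ is well defined and $\|x_a\|<0.1$.

Suppose that the words $c$ and $a$ first differ in position $l$. In the expression
$$\Omega:=\omega(u_c,u_a)+\tau(x_a)-\tau(x_c),$$
all terms that involve a position below $l$ cancel. Thus $\Omega$ differs from $q^l\omega(\zeta^{c_l},\zeta^{a_l})=\pm q^l\sqrt3/2$ by at most
$$2q^l\big((1-\gamma)^{-2}-1\big)\le0.1\,q^l.$$
Further, $\|u_a-u_c\|\le2.1\gamma^l$. The values $\tau(x_a)$ and $\tau(x_c)$ therefore differ by at most $q^l+\|u_c\|\,\|u_a-u_c\|\le0.1\gamma^l$, and so $t_a$ and $t_c$ differ by at most $\gamma^l$. Hence $\|x_a-x_c\|^2\le6q^l$, and (14) gives
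$$\varphi(x_c,x_a)\ge\begin{cases}q^l/2,&\text{if } a_l=c_l-1,\\-2q^l,&\text{if } a_l=c_l+1.\end{cases} \tag{15}$$

The starting point and all columns will be of the form $x_a$. Every stored point is then a convex combination of such points, and we attach to it the corresponding probability distribution $\nu$ on words. Let $c$ be the word of the latest column, or of the starting point at the outset. For $l=1,\dots,H$, define
$$\begin{aligned}
b_l&:=q^l\,\nu\{a\mid a_j=c_j\text{ for } j<l,\ a_l=c_l-1\},\\
f_l&:=q^l\,\nu\{a\mid a_j=c_j\text{ for } j<l,\ a_l=c_l+1\},\\
d_l&:=q^l\,\nu\{a\mid a_j=c_j\text{ for } j\le l\},
\end{aligned}$$
and let $W_l:=b_l+W_{l-1}/2$, with $W_0:=0$. Call $\nu$ *safe* for $c$ if $f_l\le W_l/16$ for all $l$. Safety is preserved by convex combinations, and the point mass at $c$ is safe. We maintain the invariant that all stored distributions are safe.

Say that $\nu$ *blocks* position $l$ if $b_l>(d_l+W_{l-1}/2)/16$. If it blocked two positions $l<j$, then
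$$b_l>\frac{d_l}{16}\ge\frac{q^{l-j}b_j}{16}\qquad\text{and}\qquad b_j>\frac{2^{l-j}b_l}{16}.$$
These inequalities imply $1250^{j-l}<256$, which is false. Each of the at most $M$ stored distributions thus blocks at most one position, so some position $l$ is blocked by none. Obtain $c'$ from $c$ by adding one to $c_l$, and let $x_{c'}$ be the next column.

Consider a stored distribution, and mark its quantities relative to $c'$ with primes. Those with indices below $l$ are unchanged, while
$$b'_l=d_l,\qquad f'_l=b_l,\qquad d'_l=f_l.$$
Since $l$ is not blocked, $f'_l\le W'_l/16$. Safety for $c$ then gives
$$d'_l\le\frac{b_l+W_{l-1}/2}{16}\le\frac{W'_l}{8}.$$
For $j>l$, it follows that
$$f'_j\le q^{j-l}d'_l\le\frac{2^{l-j}W'_l}{16}\le\frac{W'_j}{16}.$$
The distribution is therefore safe for $c'$, and the invariant is maintained.

It remains to check that $x_{c'}\in Y(x^k)$. Put $b:=\sum_jb'_j$. Safety gives $\sum_jf'_j\le b/8$, and we also have $d'_l\le b/8$. Since $\nu$ has total mass one,
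$$q^H\le\sum_{j\le l}(b'_j+f'_j)+d'_l\le\frac54\,b.$$
By (15), the stored point $z$ in question satisfies
$$\varphi(x_{c'},z)\ge\frac b2-\frac b4\ge\frac{q^H}5.$$
The last bound extends to $x^k\in\operatorname{conv}Z_k$. By monotonicity,
$$-\varphi(x^k,x_{c'})\ge q^H/5\ge3\theta\ge\theta g(x^k).$$
The column is thus admissible. All iterates have norm below $0.1$, which proves the theorem. □

By Theorems 1 and 2, the number of columns needed to guarantee convergence on the single problem (13) is of the exact order $\log(1/\theta)$ as $\theta\to0$. In particular, no fixed number of columns suffices for all column generation problems allowed by Assumptions 3–6 of Larsson et al. (2015). An additional requirement on the columns, as anticipated in their Remark 6, is indeed necessary.

### 5.2 The assumption on the mapping

*Example 3* (failure without monotonicity). Let $X$ be the unit disc in $\mathbb{C}$, let $F(x)=-e^{\mathrm i\alpha}x$ with $0<\alpha<\pi/2$, and let $\theta=1$. Then $X^*=\{0\}$, and the column generated at a point $x$ of the unit circle is $e^{\mathrm i\alpha}x$.

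Suppose that fewer than $\pi/\alpha$ columns are stored, all on the circle. One of them, $x$, is followed counterclockwise by an empty arc of length greater than $2\alpha$. Every stored column then has the form $e^{\mathrm i\psi}x$ with $2\alpha\le\psi\le2\pi$, and
$$\varphi(x,e^{\mathrm i\psi}x)=\cos\alpha-\cos(\psi-\alpha)\ge0.$$
Thus $x$ solves the restriction, and its column is again on the circle. From a start on the circle, the iterates may remain there forever, whichever columns are dropped. Since $\alpha$ can be arbitrarily small, Assumption 1 cannot be replaced by Lipschitz continuity alone.

## 6 Concluding remarks

For variational inequalities that satisfy Assumption 1, column generation with a fixed number of columns does not require a merit function. It is enough that the restrictions are solved exactly and that each column attains a fixed fraction of the gap.

Several questions remain open. The dependence of (3) on $\theta$ is of the right order, but we do not know whether the factor $n^3$ can be reduced to $n$, or whether the dependence on $\kappa$ can be removed. We have also not treated inexactly solved restrictions, or nonlinear column generation problems whose solutions fail Assumption 2.
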